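# The Price of a Parameter Critic: Sharp Exponents for Network Width and Imperishable Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to predict, from the parameters of a policy alone, the reward it will collect in an unknown environment. A parameter critic does this with a one-hidden-layer network fitted to parameter–return pairs, and its convergence theory assumes that the fit becomes uniformly accurate. We determine what this assumption costs for linear Gaussian policies in arbitrary Markov decision processes. Let the parameters lie in a ball of radius $R$ in $\mathbb R^p$, let $H$ be the horizon, and put $\lambda=R\sqrt H$. At fixed accuracy and for large $p$, the required width is $e^{\Theta(\lambda)}$, independently of $p$ and of the state space. The required number of parameter–return pairs is $p^{\Theta(1)}e^{\Theta(\lambda\log\lambda)}$. Both exponents are determined up to constant factors in every dimension. We also show that in high dimension the sample cost becomes exponential in $H$ if exploration stays near the ball.

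## I. Introduction

Suppose that an agent follows a policy with parameters $\theta\in\mathbb R^p$ and earns an expected return $J(\theta)$. Cerviño, Kumar and Ribeiro [1] observe that a parameter–return pair is *imperishable*: it remains a valid noisy evaluation of $J$ however the policy later changes. They fit a one-hidden-layer sigmoid network, the *parameter critic*, to such pairs. The same map is learned in [2], [3]. The guarantee in [1] depends on the critic's largest error over the whole parameter set, which is assumed to become small. How many neurons does that take, and how many samples?

Smoothness alone gives answers exponential in $p$. Barron's theorem [4] removes the dimension for functions of small Fourier norm, but we know of no earlier bound on this norm for the return of a general Markov decision process (MDP). Methods that evaluate many policies from one data set usually inspect the states and actions [5]–[7], which a parameter critic never sees. Importance weighting in parameter space [7], [8] needs only returns, but it estimates a smoothed version of $J$. The black box guarantees of [9] concern stationary points.

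This work answers both questions for linear Gaussian policies, with no assumption on the dynamics. There are three contributions.

First, every such objective has a Fourier norm bounded independently of dimension. As a result, $e^{O(R\sqrt H)}$ neurons suffice, and no sigmoid architecture improves the order of this exponent.

Second, we learn $J$ uniformly from returns alone. The number of rollouts is linear in $p$ and subexponential in $H$.

Third, we prove a lower bound with a matching exponent. This exponent exceeds the one for the width by a logarithm, so learning the critic is superpolynomially more expensive than representing it.

## II. The Return as a Black Box Function of the Parameters

We consider an MDP with horizon $H\ge2$, an arbitrary measurable state space, and actions in $\mathbb R^k$ for some $k$. Transitions and rewards may be random and discontinuous. A rollout of the policy $\pi_\theta$ produces a return $\hat J(\theta)$ with mean $J(\theta)$.

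**Assumption 1 (Bounded Return).** Every rollout has $\hat J\in[0,1]$.

**Assumption 2 (Linear Gaussian Policy).** For every $\theta\in\mathbb R^p$, the policy draws $a_t\sim\mathcal N(\Phi(s_t)\theta,I_k)$, where $\|\Phi(s)\|_F\le1$ for all $s$. The parameter set of interest is $\Theta=\{\theta:\|\theta\|\le R\}$.

The feature map $\Phi$ is arbitrary, so Assumption 2 covers training the last layer of a Gaussian policy network. Clipping, squashing or discretizing the actions can be absorbed into the MDP. We call an MDP together with its features a *problem*, and we write

$$\lambda=R\sqrt H,\qquad \mathcal E_p(t)=p\log(1+t/p).$$

Note that $\log(1+t)\le\mathcal E_p(t)\le t$, and that $\mathcal E_p(t)\ge t\log 2$ when $p\ge t$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We assume that $\lambda$ exceeds a sufficiently large absolute constant and that $0<\varepsilon\le1/2$.

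### A. The Two Costs of a Critic

The critic of [1] has the form

$$F(\theta,\omega)=c_0+\sum_{i=1}^Nc_i\,\sigma(\langle a_i,\theta\rangle+b_i),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$

Fix $p,R,H$. Let $N^*(\varepsilon)$ be the least $N$ such that every problem admits weights $\omega$ with $\sup_\Theta|F(\cdot,\omega)-J|\le\varepsilon$.

A *learner* chooses parameters in $\mathbb R^p$, possibly adaptively and at random, and observes one return for each. It sees no states, actions or features. Let $n^*(\varepsilon)$ be the least number of rollouts with which some learner, on every problem, outputs a function $\tilde J$ satisfying $\sup_\Theta|\tilde J-J|\le\varepsilon$ with probability at least $2/3$.

### B. Discounted Problems

For rewards in $[0,1]$, truncating the normalized discounted return at $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$ changes $J$ by at most $\varepsilon$. Our upper bounds therefore also apply to infinite horizon problems.

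## III. Uniform Approximation with a Parameter Critic

We begin with the size of the network.

**Theorem 1.** *Under Assumptions 1 and 2, for every $N\ge1$ there are weights $\omega$ such that*

$$\sup_{\theta\in\Theta}|F(\theta,\omega)-J(\theta)|\le\frac{C\lambda^2}{\sqrt N}\exp\Big(\min\big\{\lambda,\tfrac32\mathcal E_p(\lambda)\big\}\Big).$$

*Conversely, $N^*(\varepsilon)\ge\exp(c\,\mathcal E_p(\lambda))$ for $\varepsilon<1/4$. The lower bound also holds for the number of units in a feedforward sigmoid network of any depth, with unrestricted weights.*

*Proof.* Given in Appendix B. ∎

For fixed $\varepsilon<1/4$, this says that $\log N^*(\varepsilon)\asymp\mathcal E_p(\lambda)$. The exponent grows with the number of policy parameters until $p\approx\lambda$ and then saturates.

The proof writes $J$ as an average of likelihood ratios with respect to a Gaussian mixture of policies. The size of these ratios is controlled by the classical regret bound for Bayesian linear regression [10]. The additional observation is that, on $\Theta$, the same quantity controls their Fourier norm.

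### A. Learning the Critic from Imperishable Samples

Let $J_\mu(\theta)=\mathbb E\,J(\theta+\mu\mathbf u)$ with $\mathbf u\sim\mathcal N(0,I_p)$. Importance weights in parameter space estimate $J_\mu$ on all of $\Theta$ at once. This is affordable only when $\mu$ is large, and then $J_\mu$ can be far from $J$. We therefore estimate $J_\mu$ at many large widths and extrapolate to $\mu=0$. Adding noise and extrapolating it away is the idea of simulation-extrapolation in statistics [11].

> **Algorithm 1: Critic by Extrapolated Smoothing**
>
> **Require:** widths $\mu_0,\dots,\mu_m$, weights $w_0,\dots,w_m$, batch size $n$, clipping level $M$.
>
> **for** $j=0,\dots,m$ **do**
>
> 1. Draw $\theta_{j1},\dots,\theta_{jn}$ independently from $\nu_j=\mathcal N(0,(\mu_j^2+R^2/p)I_p)$.
> 2. Record one return $\hat J(\theta_{ji})$ for each.
> 3. Let $r_j(\theta,\cdot)$ be the density of $\mathcal N(\theta,\mu_j^2I_p)$ with respect to $\nu_j$.
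>
> **return** $\displaystyle\tilde J(\theta)=\sum_{j=0}^m\frac{w_j}n\sum_{i=1}^n\hat J(\theta_{ji})\min\{r_j(\theta,\theta_{ji}),M\}$.

**Theorem 2.** *Under Assumptions 1 and 2, put $L=\sqrt{\log^2\lambda+\log(1/\varepsilon)}$. With inputs depending only on $p,R,H,\varepsilon$, Algorithm 1 achieves $\sup_\Theta|\tilde J-J|\le\varepsilon$ with probability at least $2/3$, using at most*

$$p\,\varepsilon^{-C}\exp\big(C\,\mathcal E_p(\lambda L)\big)$$

*rollouts.*

*Proof.* Given in Appendix C. ∎

All sampled parameters are chosen before any return is observed. On the success event, a maximizer of $\tilde J$ over $\Theta$ is within $2\varepsilon$ of the global optimum over $\Theta$. On the same event, some network (1) of width $N^*(\varepsilon)$ is within $2\varepsilon$ of $\tilde J$, and any such network is within $3\varepsilon$ of $J$. Neither step needs more rollouts. We make no claim about their computational cost.

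## IV. When the Critic Is Hard to Learn

Two families of examples show that the unusual features of Theorem 2 are necessary.

### A. A Needle Sharper than a Gaussian

The logarithm in Theorem 2 comes from analytic continuation in $\mu^2$. An MDP can realize this loss. By choosing its features according to earlier actions, it can create a bump in $J$ that decays like $\exp(-cV\log^2V)$ over the relevant range. Here $V$ is a rescaled squared distance from the center of the bump.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*

$$n^*(\varepsilon)\ge\max\big\{cp,\ \exp\big(c\,\mathcal E_p(\lambda\log\lambda)\big)\big\}.$$

*The exponential bound holds even if the learner only has to output an $\varepsilon$-optimal parameter in $\Theta$.*

*Proof.* Given in Appendix D. ∎

For each fixed $\varepsilon\le\varepsilon_0$, Theorems 1–3 give, uniformly in $p$ and $\lambda$,

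$$\boxed{\ \log N^*\asymp p\log\Big(1+\frac{\lambda}p\Big),\qquad \log n^*\asymp\log p+p\log\Big(1+\frac{\lambda\log\lambda}p\Big).\ }$$

At $p=\lceil\lambda\log\lambda\rceil$ this reads $n^*=(N^*)^{\Theta(\log\log N^*)}$. Thus no polynomial in the number of critic weights bounds the number of samples.

### B. Exploration Confined to the Parameter Set

In high dimension, Algorithm 1 runs policies far outside $\Theta$. This cannot be avoided.

**Theorem 4.** *Let $\rho\ge1$, $p\ge4\rho^2\lambda^2$ and $\varepsilon<1/8$. A learner that only runs policies with $\|\theta\|\le\rho R$ needs at least*

$$\big(p/(2\rho^2\lambda^2)\big)^{\lambda^2/50}$$

*rollouts to achieve uniform error $\varepsilon$ with probability $2/3$ on every problem.*

*Proof.* Given in Appendix E. ∎

Vanishing perturbations of parameters in $\Theta$, which the rate in [1] calls for, are therefore an expensive way to obtain a uniformly accurate critic. By comparison, for fixed $\varepsilon$ and large $p$, Algorithm 1 uses $\mu_j\asymp R/\sqrt{\lambda\log\lambda}$.

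## V. Future Directions and Conclusion

We determined the exponents of the width and of the sample size of a uniformly accurate parameter critic for linear Gaussian policies. Neither cost is exponential in the number of parameters, and for fixed $R$ both are subexponential in the horizon. The results are worst case over MDPs. They do not cover policies that depend nonlinearly on $\theta$, and they do not show that the gradient-based fit of [1] attains these bounds. Both questions remain open, as do the sharp constants in the exponents.

## References

[1] J. Cerviño, H. Kumar, and A. Ribeiro, "Parameter critic: a model free variance reduction method through imperishable samples," arXiv:2009.13668, 2020.

[2] J. Harb, T. Schaul, D. Precup, and P.-L. Bacon, "Policy evaluation networks," arXiv:2002.11833, 2020.

[3] F. Faccio, L. Kirsch, and J. Schmidhuber, "Parameter-based value functions," arXiv:2006.09226, 2020.

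[4] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] M. Kearns, Y. Mansour, and A. Y. Ng, "Approximate planning in large POMDPs via reusable trajectories," *NIPS*, 1999.

[6] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro, "When is agnostic reinforcement learning statistically tractable?," arXiv:2310.06113, 2023.

[7] A. M. Metelli, M. Papini, F. Faccio, and M. Restelli, "Policy optimization via importance sampling," arXiv:1809.06098, 2018.

[8] T. Zhao, H. Hachiya, V. Tangkaratt, J. Morimoto, and M. Sugiyama, "Efficient sample reuse in policy gradients with parameter-based exploration," *Neural Computation*, vol. 25, 2013.

[9] A. Vemula, W. Sun, and J. Bagnell, "Contrasting exploration in parameter and action space: A zeroth-order optimization perspective," *AISTATS*, 2019.

[10] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," *NIPS*, 2004.

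[11] J. R. Cook and L. A. Stefanski, "Simulation-extrapolation estimation in parametric measurement error models," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[12] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[14] W. K. Hayman and B. Korenblum, "A critical growth rate for functions regular in a disk," *Michigan Math. J.*, vol. 27, 1980.

[15] J. E. Yukich, M. B. Stinchcombe, and H. White, "Sup-norm approximation bounds for networks through probabilistic methods," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[16] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[17] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis, "The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model," *COLT*, 2021.

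## Appendix

### A. Auxiliary Lemmas and Proofs

Replace $(\theta,\Phi)$ by $(\theta/R,R\Phi)$. From now on, $\Theta$ is the unit ball and $\|\Phi(s)\|_F^2\le\lambda^2/H$.

Let $P_\theta$ be the law of a trajectory, including its rewards, and set

$$S=\sum_t\Phi(s_t)^\top a_t,\qquad\Lambda=\sum_t\Phi(s_t)^\top\Phi(s_t).$$

Then $\operatorname{tr}\Lambda\le\lambda^2$. The transition and reward kernels cancel in likelihood ratios, so

$$\frac{dP_\theta}{dP_0}=\exp\Big(\langle S,\theta\rangle-\tfrac12\theta^\top\Lambda\theta\Big).$$

Let $Q_v$ be the mixture of the $P_\theta$ over $\theta\sim\mathcal N(0,vI)$. A Gaussian integral gives

$$Z_v:=\frac{dQ_v}{dP_0}=\det(I+v\Lambda)^{-1/2}\exp\Big(\tfrac v2S^\top(I+v\Lambda)^{-1}S\Big).\tag{2}$$

Since $\mathbb E_{P_0}Z_v=1$ and $\det(I+v\Lambda)\le e^{v\lambda^2}$, we obtain the usual method-of-mixtures inequality (see [12]):

$$\mathbb E_{P_0}\exp\Big(\tfrac12S^\top(v^{-1}I+\Lambda)^{-1}S\Big)\le e^{v\lambda^2/2}.\tag{3}$$

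**Lemma 1 (Sampling).** *Let $(\chi_i,\xi_i,K_i)$ be independent copies of $(\chi,\xi,K)$, where $\xi$ is a random vector and $\chi$ is a random function that is $K$-Lipschitz on $[-\|\xi\|,\|\xi\|]$. Then*

$$\mathbb E\sup_{\|y\|\le1}\Big|\frac1n\sum_{i=1}^n\chi_i(\langle\xi_i,y\rangle)-\mathbb E\chi(\langle\xi,y\rangle)\Big|\le\frac{4\sqrt{\mathbb EK^2\|\xi\|^2}+\sqrt{\mathbb E\chi(0)^2}}{\sqrt n}.$$

*Proof.* The values $\chi_i(0)$ contribute at most the second term. After subtracting them, apply symmetrization with independent signs $\epsilon_i$, followed by the contraction principle [13, Theorem 4.12]. Each step costs a factor of two. This leaves $\frac4n\mathbb E\|\sum_i\epsilon_iK_i\xi_i\|$, which is at most the first term. ∎

**Lemma 2 (Fourier representation).** *Let $v\ge1/\lambda$ and $D=e^{1/(2v)}(1+v\lambda^2/p)^{p/2}$. There are random variables $(A,\xi,b)$ with $0\le A\le CD$ and $\mathbb E\|\xi\|^4\le C\lambda^4$ such that*

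$$J(\theta)=\mathbb E[A\cos(\langle\xi,\theta\rangle+b)]\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Draw a trajectory from $Q_v$ and put $\bar\theta=(v^{-1}I+\Lambda)^{-1}S$. Completing the square gives

$$\frac{dP_\theta}{dQ_v}=e^{1/(2v)}\det(I+v\Lambda)^{1/2}\cdot e^{x(\theta)}\cdot e^{-\frac12(\theta-\bar\theta)^\top\Lambda(\theta-\bar\theta)},\tag{4}$$

where

$$x(\theta)=\frac{2\langle\bar\theta,\theta\rangle-\|\bar\theta\|^2-1}{2v}.$$

The first factor in (4) is at most $D$, by the inequality of arithmetic and geometric means. The last factor equals $\mathbb E_z e^{i\langle\Lambda^{1/2}z,\theta-\bar\theta\rangle}$ for an independent $z\sim\mathcal N(0,I)$.

For the middle factor, note that $x(\theta)$ is affine in $\theta$ and nonpositive on $\Theta$. Fix a Schwartz function that equals $e^x$ for $x\le0$. Fourier inversion gives

$$e^x=C_0\,\mathbb E\,e^{i(Tx+\varphi)}\qquad(x\le0),$$

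where $C_0$ and the law of $(T,\varphi)$ are absolute and $T$ has all moments. Draw $(T,\varphi)$ independently of everything else.

Substitute these expressions in $J(\theta)=\mathbb E_{Q_v}[\hat J\,dP_\theta/dQ_v]$ and take real parts. This proves the representation, with $0\le A\le C_0D$ and

$$\xi=\Lambda^{1/2}z+T\bar\theta/v.$$

It remains to bound the fourth moment. For $\ell\ge0$,

$$\Big(\frac1{2v}+\ell\Big)^{-1}\ge\Big(\frac1v+\ell\Big)^{-1}+\frac1{2v}\Big(\frac1v+\ell\Big)^{-2}.$$

Apply this to the eigenvalues of $\Lambda$, and use (2) and then (3) with $2v$ in place of $v$. We get $\mathbb E_{Q_v}e^{\|\bar\theta\|^2/(4v)}\le e^{v\lambda^2}$. Hence

$$Q_v\big(\|\bar\theta/v\|^2>4\lambda^2+4t/v\big)\le e^{-t}.$$

As $1/v\le\lambda$, it follows that $\mathbb E\|\bar\theta/v\|^4\le C\lambda^4$. Finally, $\mathbb E\|\Lambda^{1/2}z\|^4\le3\lambda^4$. ∎

**Lemma 3 (Continuation in the smoothing width).** *For each $\theta$ there is a function $h$, analytic on $\operatorname{Re}\zeta>0$, such that $h(\frac12+\lambda^2\mu^2)=J_\mu(\theta)$ for all $\mu\ge0$ and*

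$$|h(\zeta)|\le\sqrt2\,\exp\Big(\frac{|\zeta|^2}{2\operatorname{Re}\zeta}\Big).\tag{5}$$

*Proof.* If $a_t$ is replaced by $a_t-\Phi(s_t)\theta$ in $S$, then (2) and (3) hold with $P_\theta$ in place of $P_0$ and the mixture centered at $\theta$. Let $\ell_i$ be the eigenvalues of $\Lambda/\lambda^2$, so that $\sum_i\ell_i\le1$. Let $S_i$ be the coordinates of $S/\lambda$ in a corresponding orthonormal eigenbasis. With $V=\zeta-\frac12$, define

$$h(\zeta)=\mathbb E_{P_\theta}\Big[\hat J\,\prod_i(1+V\ell_i)^{-1/2}\exp\Big(\frac12\sum_i\frac{VS_i^2}{1+V\ell_i}\Big)\Big].$$

By (2), $h$ takes the stated values for real $V\ge0$.

Now write $V=a+ib$ with $a>-1/2$. Then $\prod_i|1+V\ell_i|\ge\prod_i(1-\ell_i/2)\ge1/2$. For $W>0$ and $\ell\in[0,1]$, clearing denominators shows that

$$\operatorname{Re}\frac V{1+V\ell}\le\frac W{1+W\ell}\quad\Longleftrightarrow\quad W\ge a+\frac{\ell b^2}{1+a\ell}.$$

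The last expression is at most $a+b^2/(1+a)\le|\zeta|^2/\operatorname{Re}\zeta$. Take $W=|\zeta|^2/\operatorname{Re}\zeta$ and apply (3) with $v=W/\lambda^2$ to obtain (5).

On a compact subset of the half-plane, a single $W$ works for all $\zeta$. The analytic integrand is therefore locally dominated by an integrable variable, and $h$ is analytic. ∎

**Lemma 4 (Extrapolation).** *Let $U\ge e^4$ and $0<\eta\le1/2$. There are an integer $m\le CU(\log^2U+\log(1/\eta))$, nodes $\zeta_0,\dots,\zeta_m\in[U/3,U]$, and real weights with $\sum_j|w_j|\le(4e)^m$, such that every analytic $h$ satisfying (5) obeys*

$$\Big|h(\tfrac12)-\sum_jw_jh(\zeta_j)\Big|\le\eta.$$

*Proof.* Put $\delta=1/\log(2U)\le1/4$ and $\alpha=1/(2\delta^2)$. The map

$$\psi(x)=U\Big(\frac{1-x}{1+x}\Big)^{1-\delta}$$

sends the unit disc onto the sector $|\arg\zeta|<(1-\delta)\pi/2$. In this sector $\operatorname{Re}\zeta\ge\delta|\zeta|$. By (5), the function $f(x)=h(\psi(x))e^{-\alpha\psi(x)}$ is bounded by $\sqrt2$ on the disc.

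The point $x_*$ with $\psi(x_*)=1/2$ satisfies

$$\frac{1-x_*}{1+x_*}=\frac{e^{-1/(1-\delta)}}{2U}\in\Big[\frac1{8U},\frac13\Big].$$

Hence $1/2\le x_*\le1-1/(8U)$.

Let $x_j=j/(2m)$ for $0\le j\le m$, and let $B_j$ be the Lagrange basis polynomials for these nodes. Then $\zeta_j:=\psi(x_j)$ lies in $[U/3,U]$. For $x_*<r<1$, Hermite's remainder formula reads

$$f(x_*)-\sum_jB_j(x_*)f(x_j)=\frac1{2\pi i}\oint_{|x|=r}\frac{f(x)}{x-x_*}\prod_j\frac{x_*-x_j}{x-x_j}\,dx.$$

Let $r\to1$ and use $0\le(x_*-x_j)/(1-x_j)\le x_*$. The remainder has modulus at most

$$\frac{\sqrt2\,x_*^{m+1}}{1-x_*}\le12Ue^{-m/(8U)}.$$

Multiplying by $e^{\alpha/2}$ proves the error bound, with

$$w_j=B_j(x_*)e^{-\alpha(\zeta_j-1/2)},\qquad m=\big\lceil8U\big(\alpha/2+\log(12U/\eta)\big)\big\rceil.$$

Finally,

$$\sum_j|w_j|\le\sum_j\frac{(2m)^m}{j!\,(m-j)!}=\frac{(4m)^m}{m!}\le(4e)^m.\qquad∎$$

In the variable $1/\zeta$, the bound (5) is exponential in the inverse distance to the boundary. This is the borderline growth rate in the work of Hayman and Korenblum [14]. The next lemma gives an explicit function that exploits it.

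**Lemma 5 (A sharp needle).** *There is a function $f:\mathbb R\to\mathbb R$ with $|f(x)|\le e^{-|x|/2}$ such that $G(\zeta):=\mathbb E_{X\sim\mathcal N(\zeta,\zeta)}f(X)$ satisfies*

$$0<G(\zeta)\le\exp(-\zeta\log^2\zeta/32)\qquad\text{for all }\zeta\ge1.$$

*Proof.* For $\operatorname{Re}z>0$, define

$$K(z)=z^{-2}\exp\Big(-\frac{\log^2z}{32z}\Big).$$

Write $1/z=a+ib$ and $\log(1/z)=\ell+i\varphi$, where $a>0$ and $|\varphi|<\pi/2$. Then

$$\operatorname{Re}\frac{\log^2z}z=a\Big(\ell-\frac{b\varphi}a\Big)^2-\varphi^2\,\frac{a^2+b^2}a\ge-\frac{\pi^2}{4\operatorname{Re}z}.$$

Thus $|K(z)|\le|z|^{-2}\exp(\pi^2/(128\operatorname{Re}z))$. The inverse Laplace transform

$$\kappa(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=r}K(z)e^{sz}\,dz$$

is real, is independent of $r>0$ by Cauchy's theorem, and satisfies

$$|\kappa(s)|\le\frac1{2r}\exp\Big(sr+\frac{\pi^2}{128r}\Big).$$

Letting $r\to\infty$ shows that $\kappa(s)=0$ for $s\le0$. For $x>0$, the choice $r=\pi/(8x)$ gives $|\kappa(x^2/2)|\le(4x/\pi)e^{\pi x/8}$. Fourier inversion now yields $\int_0^\infty\kappa(s)e^{-sz}\,ds=K(z)$.

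Set $f(x)=c_1xe^{-x}\kappa(x^2/2)$ for $x>0$, and $f(x)=0$ otherwise. Since $\pi/8<1/2$, a small absolute constant $c_1\in(0,1]$ ensures $|f(x)|\le e^{-|x|/2}$.

The density of $\mathcal N(\zeta,\zeta)$ is $(2\pi\zeta)^{-1/2}e^{x-\zeta/2-x^2/(2\zeta)}$. Substituting $s=x^2/2$ gives

$$G(\zeta)=\frac{c_1e^{-\zeta/2}}{\sqrt{2\pi\zeta}}K(1/\zeta)=\frac{c_1\zeta^{3/2}e^{-\zeta/2}}{\sqrt{2\pi}}\,e^{-\zeta\log^2\zeta/32}.$$

The prefactor lies in $(0,1]$. ∎

**Probes.** In all the lower bounds, the state records the time and the past actions, and the only reward is paid at the last step. Suppose the MDP holds its features at $\Psi/\sqrt{H'}$ for $H'$ steps. The sum of those actions divided by $\sqrt{H'}$ equals $\Psi\theta+z$, where $z$ is a fresh standard Gaussian vector. We call this a *probe* with matrix $\Psi$. It is admissible when $\|\Psi\|_F^2\le\lambda^2H'/H$. The matrix may depend on earlier probes, and we pad it with zeros as needed.

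### B. Proof of Theorem 1

*Upper bound.* We convert Lemma 2 into a network by the sampling method of [4], [15]. Let $c_\sigma=\int\sigma'(t)\cos t\,dt=\pi/\sinh\pi$. For all real $y$ and $b$,

$$\cos(y+b)-\cos b=-\frac1{c_\sigma}\int[\sigma(y-t)-\sigma(-t)]\sin(t+b)\,dt.$$

Indeed, both sides vanish at $y=0$, and their derivatives agree because $\sigma'$ is even.

Draw $(A,\xi,b)$ as in Lemma 2 and put $s=1+\|\xi\|$. Then draw $t$ with density $q(t)=e^{-|t|/s}/(2s)$, and define

$$\chi(y)=-\frac{A\sin(t+b)}{c_\sigma q(t)}\,[\sigma(y-t)-\sigma(-t)].$$

We have $\chi(0)=0$ and $J(\theta)=J(0)+\mathbb E\chi(\langle\xi,\theta\rangle)$ on $\Theta$. For $|y|\le s$,

$$\sigma'(y-t)\le e^{-|y-t|/s}\le e^{1-|t|/s}.$$

So $\chi$ is $CDs$-Lipschitz on this interval.

The constant $J(0)$ plus the average of $N$ independent copies of $\chi(\langle\xi,\theta\rangle)$ is a network of the form (1). By Lemmas 1 and 2, its expected uniform error is at most $CD\lambda^2/\sqrt N$. Some realization attains this bound.

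The choice $v=1/\lambda$ gives $\log D\le\lambda$. The choice $v=1/\lambda+1/p$ gives, with $x=\lambda/p$,

$$\log D=\frac p2\cdot\frac x{1+x}+\frac p2\log(1+x+x^2)\le\frac32\mathcal E_p(\lambda).$$

*Lower bound.* Let $d=\min\{p,\lfloor\lambda/8\rfloor\}$, and identify $\mathbb R^d$ with the first $d$ coordinates. By volume comparison, its unit ball contains a $(4d/\lambda)$-separated set of $M\ge(\lambda/(4d))^d$ points. In both cases of the minimum, $M\ge2^d$ and $\log M\ge c\,\mathcal E_p(\lambda)$.

A probe of length $H$ with $\Psi=(\lambda/\sqrt d)I_d$ gives, after rescaling,

$$y=\theta_{1:d}+(\sqrt d/\lambda)z.$$

By Markov's inequality, $\|y-\theta_{1:d}\|<2d/\lambda$ with probability at least $3/4$.

Given any subset of the $M$ points, pay reward one exactly when the point nearest to $y$ belongs to the subset. Then $J\ge3/4$ on the subset and $J\le1/4$ on the remaining points. A class that approximates all these objectives with error less than $1/4$ must shatter the $M$ points at threshold $1/2$.

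A thresholded feedforward network with $N$ sigmoid units and $W$ weights has VC dimension $O(W^2N^2)$ [16]. Every $N$-unit architecture on $\mathbb R^d$ embeds in the complete acyclic one, which has $W\le CN^2d$. Hence $M\le CN^6d^2$. Since $d\le\log_2M$, we get $N\ge cM^{1/12}$. The constant factor is absorbed because $\mathcal E_p(\lambda)\ge\log\lambda$ is large. ∎

### C. Proof of Theorem 2

Set

$$x=\lambda L/p,\qquad E=\mathcal E_p(\lambda L)=p\log(1+x),\qquad U=\max\{e^4,E/L^2\}.$$

Take $m,\zeta_j,w_j$ from Lemma 4 with $\eta=\varepsilon/6$, and let $\mu_j^2=(\zeta_j-\frac12)/\lambda^2$. Then $\mu_j^2\ge U/(4\lambda^2)\ge\lambda^{-2}$. Either $U=e^4$ or $U=E/L^2\le\lambda$, so in both cases

$$m\le C\big(E+\log(1/\varepsilon)\big).\tag{6}$$

Lemmas 3 and 4 give

$$\sup_\theta\Big|J(\theta)-\sum_jw_jJ_{\mu_j}(\theta)\Big|\le\varepsilon/6.\tag{7}$$

Fix $j$, let $X\sim\nu_j$, and put $u=1/(p\mu_j^2)$. For $\theta\in\Theta$, a Gaussian integral gives

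$$\mathbb E\,r_j(\theta,X)^2=\Big(\frac{1+u}{\sqrt{1+2u}}\Big)^p\exp\Big(\frac{pu\|\theta\|^2}{1+2u}\Big)\le(1+u)^{2p}.$$

Moreover,

$$u\le\frac{4\lambda^2}{pU}\le\frac{4x^2}{\log(1+x)}\le4x(1+x).$$

Thus $1+u\le(1+x)^4$, and the second moment is at most $e^{8E}$. Since $\mathbb E[\hat J(X)r_j(\theta,X)]=J_{\mu_j}(\theta)$, clipping at $M$ causes a bias of at most $e^{8E}/M$.

To bound the fluctuation, write $\log r_j(\theta,X)=\log r_j(0,X)+\langle\xi,y\rangle$, where

$$y=\frac{(\theta,\|\theta\|^2)}{\sqrt2},\qquad\xi=\frac{\sqrt2\,(X,-1/2)}{\mu_j^2}.$$

Here $\|y\|\le1$ and $\mathbb E\|\xi\|^2\le5p\lambda^4$. The function $t\mapsto\hat J(X)\min\{r_j(0,X)e^t,M\}$ is bounded by $M$ and is $M$-Lipschitz. By Lemma 1, the $j$th batch therefore estimates $J_{\mu_j}$ with expected uniform error at most

$$e^{8E}/M+CM\lambda^2\sqrt{p/n}.$$

Choose $M=e^{4E}(n/p)^{1/4}/\lambda$. Together with (7), this gives

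$$\mathbb E\sup_\Theta|\tilde J-J|\le\varepsilon/6+C(4e)^m\lambda e^{4E}(p/n)^{1/4}.$$

By (6) and $\lambda\le e^E$, the right side is at most $\varepsilon/3$ for some $n\le p(e^E/\varepsilon)^C$. The total number $(m+1)n$ of rollouts obeys a bound of the same form. Markov's inequality finishes the proof. ∎

### D. Proof of Theorem 3

Set

$$t=\lambda\log\lambda,\quad d=\min\{p,\lfloor t\rfloor\},\quad x=\frac td,\quad E=d\log(4x),\quad r=\frac1{4\sqrt x},\quad\beta^2=\frac{\lambda^2}{27E}.$$

Then $E\ge d$ and $E\ge\mathcal E_p(t)/2$. The unit ball of $\mathbb R^d$ contains a $2r$-separated set of $M\ge(2r)^{-d}=e^{E/2}$ centers.

*The MDP.* Fix a center $\theta^*$ and write $\Delta=\theta_{1:d}-\theta^*$. The MDP makes two probes, each of length $\lfloor H/2\rfloor\ge H/3$. Each is admissible if $\|\Psi\|_F^2\le\lambda^2/3$. It subtracts $\Psi\theta^*$ from each result.

1. The first probe uses $\Psi=\beta I_d$ and yields $y=\beta\Delta+z$.
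2. If $\|y\|>3\sqrt E$, the remaining features are zero and the return is a fair coin.
3. Otherwise, the second probe uses the row $\Psi=\beta y^\top$. The MDP forms $X=1+\beta\langle y,\Delta\rangle+z'$ and pays a Bernoulli return with mean $(1+f(X))/2$, where $f$ comes from Lemma 5.

Both probes are admissible by the choice of $\beta$.

Define $X$ by the same formula for every $y$, and put $V=\beta^2\|\Delta\|^2$. Then

$$X=1+V+\beta\langle z,\Delta\rangle+z'\sim\mathcal N(1+V,1+V),$$

and

$$2J(\theta)-1=\mathbb E\big[f(X)\,\mathbf 1\{\|y\|\le3\sqrt E\}\big].$$

*The shape of $J$.* If $V\le E$, the indicator can vanish only when $\|z\|>2\sqrt E$. As $d\le E$, Gaussian concentration bounds the probability of this by $e^{-E/2}$. Therefore

$$|2J(\theta)-1-G(1+V)|\le e^{-E/2}\qquad(V\le E).\tag{8}$$

If $V>E$, we use $|f(X)|\le e^{-X/2}$ to get

$$|2J(\theta)-1|\le\mathbb Ee^{-X/2}\le e^{-3E/8}.\tag{9}$$

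Whenever $\|\Delta\|\ge r$, we have

$$V\ge V_0:=\frac{\lambda}{432\log\lambda\,\log(4x)}\ge\sqrt\lambda,$$

because $x\le t$ and $\lambda$ is large. Consequently,

$$V_0\log^2V_0\ge\frac{c\,t}{\log(4x)}=\frac{c\,dx}{\log(4x)}\ge c'E,$$

where the last step uses that $x/\log^2(4x)$ is bounded below for $x\ge1$. Lemma 5, (8) and (9) now give an absolute constant $c_2>0$ such that

$$\big|J(\theta)-\tfrac12\big|\le e^{-c_2E}\ \text{ if }\|\Delta\|\ge r,\qquad J(\theta^*)\ge\tfrac12+\tfrac14G(1).\tag{10}$$

*Finding the needle.* Put $\varepsilon_0=G(1)/24$. By (10), for large $\lambda$ every $3\varepsilon_0$-optimal parameter lies in the cell $\{\|\theta_{1:d}-\theta^*\|<r\}$. A learner with uniform error at most $\varepsilon_0$ can output such a parameter. The cells of different centers are disjoint.

Couple the learner's run with a reference run in which all returns are fair coins. By (10), as long as the two runs agree, a rollout outside the true cell makes them disagree with probability at most $e^{-c_2E}$. The $n$ rollouts and the final output of the reference run visit at most $n+1$ cells. For a uniformly random center, the success probability is thus at most

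$$(n+1)/M+ne^{-c_2E}.$$

For this to reach $2/3$ we need $n\ge e^{cE}$.

*The linear bound.* The unit sphere of $\mathbb R^p$ contains at least $e^{p/3}$ vectors at mutual distance at least $1/2$, by the standard bound on the measure of a spherical cap. For each such vector $v$, use a probe of length $H$ with $\Psi=\lambda v^\top$, and pay one if the result is positive.

The objectives for $v$ and $v'$ differ by more than $1/2$ at $(v-v')/\|v-v'\|$. Hence no output is accurate for two of them. For a fixed random seed, $n$ binary returns lead to at most $2^n$ outputs. So $2^ne^{-p/3}\ge2/3$. Together with $n\ge1$, this gives $n\ge cp$. ∎

### E. Proof of Theorem 4

We hide a direction by moment matching and $L^1$ duality, as in [17]. Let $\nu=\mathcal N(0,1)$, $m=\lfloor\lambda^2/20\rfloor$ and $w(x)=e^{\lambda x-\lambda^2/2}$.

We claim that every polynomial $P$ of degree less than $m$ has $\|w-P\|_{L^1(\nu)}\ge1/2$. If not, then $\|P\|_1\le3/2$. Gaussian hypercontractivity gives $\|P\|_4\le3^{m/2}\|P\|_2$, and Hölder's inequality then gives $\|P\|_2\le3^m\|P\|_1$. By Cauchy–Schwarz,

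$$\int_{x\ge\lambda/2}|P|\,d\nu\le\tfrac32\,3^me^{-\lambda^2/16},$$

which tends to zero as $\lambda$ grows. The integral of $w$ over the same set tends to one. For large $\lambda$, this contradicts $\|w-P\|_1<1/2$.

By the Hahn–Banach theorem, there is a function $f$ with $|f|\le1$ that is orthogonal to all these polynomials and satisfies $\int fw\,d\nu\ge1/2$. Let $f_j$ be its orthonormal Hermite coefficients, and let $z\sim\nu$. Then

$$g(y):=\mathbb Ef(y+z)=\sum_{j\ge m}f_j\frac{y^j}{\sqrt{j!}},\qquad g(y)^2\le\sum_{j\ge m}\frac{y^{2j}}{j!},\qquad g(\lambda)\ge\frac12.$$

For a unit vector $v$, use a probe of length $H$ with $\Psi=\lambda v^\top$. If its result is $X$, pay a Bernoulli return with mean $(1+f(X))/2$. The objective is $J_v(\theta)=\frac12+\frac12g(\lambda\langle v,\theta\rangle)$, so $J_v(v)\ge3/4$.

Now let $v$ be uniform on the sphere and $\|\theta\|\le\rho$. Then

$$\mathbb E\langle v,\theta\rangle^{2j}\le(2j-1)!!\,(\rho^2/p)^j\le j!\,(2\rho^2/p)^j.$$

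With $q=2\rho^2\lambda^2/p\le1/2$, this gives $\mathbb E\,g(\lambda\langle v,\theta\rangle)^2\le2q^m$. Hence $\mathbb E|J_v(\theta)-\frac12|\le q^{m/2}$.

Couple the learner with the fair-coin run, whose queries do not depend on $v$. Averaged over $v$, the two runs differ with probability at most $nq^{m/2}$. A learner with error less than $1/8$ distinguishes each $J_v$ from the constant $1/2$, so this probability is at least $1/3$. For large $\lambda$, we conclude that $n\ge q^{-m/2}/3\ge q^{-\lambda^2/50}$. ∎
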